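# A NOTE ON NONSMOOTH SYMMETRIC DUALITY UNDER A UNIQUENESS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For closed convex cones $T,S$ in finite dimensions and a continuous convex-concave function $f$, consider the problem

$$\text{MIN } f(x,y)-p\cdot y\quad\text{subject to } x\in T,\ -p\in S^*\cap\partial_y(-f)(x,y).$$

Craven (1986) stated a strong duality theorem for this problem and its symmetric dual, under a qualification (Q). That theorem is false as printed: a bilinear example satisfies every hypothesis and has an infeasible dual. Its conclusion is proved here for every *strict* local minimum, and more generally for every local minimum $(x^*,y^*)$ at which $y^*$ is the only maximizer of $f(x^*,\cdot)$ on $S$. No weaker condition on $f(x^*,\cdot)$ suffices, even together with (Q). The proof applies one convexity inequality twice. It needs no smoothing, Lipschitz condition, qualification on the cones, or minimax theorem.

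## 1. Introduction

Fix closed convex cones $T\subset\mathbf R^n$ and $S\subset\mathbf R^m$, with dual cones $T^*$ and $S^*$. Let $(X,Y)$ stand for either $(\mathbf R^n,\mathbf R^m)$ or $(T,S)$, and assume:

> **(H)** $f:\mathbf R^n\times\mathbf R^m\to\mathbf R$ is continuous, $f(\cdot,y)$ is convex on $X$ for each $y\in S$, and $f(x,\cdot)$ is concave on $Y$ for each $x\in T$.

The problems to be compared are

**(NPS):** Minimize $f(x,y)-p\cdot y$ subject to $x\in T$, $-p\in S^*\cap\partial_y(-f)(x,y)$;

**(NDS):** Maximize $f(x,y)-q\cdot x$ subject to $y\in S$, $q\in T^*\cap\partial_xf(x,y)$.

The subdifferentials are those of convex functions on $Y$ and $X$. Thus $-p\in\partial_y(-f)(x,y)$ means that $y$ maximizes $v\mapsto f(x,v)-p\cdot v$ on $Y$, and $q\in\partial_xf(x,y)$ means that $x$ minimizes $u\mapsto f(u,y)-q\cdot u$ on $X$. Craven [3] assumes convexity on the cones, but uses the subgradient inequalities also at points outside them. The two choices of $(X,Y)$ are the two natural ways to reconcile this, and they are treated together. A third reading is considered in Section 3.

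A feasible point $(x^*,y^*,p^*)$ of (NPS), with objective value $\alpha$, is a *local minimum* if every feasible $(x,y,p)$ with $(x,y)$ near $(x^*,y^*)$ has value at least $\alpha$. It is *strict* if, in addition, the value exceeds $\alpha$ at those of these points with $(x,y)\ne(x^*,y^*)$. As in [3], *strong duality* means weak duality together with the existence of a feasible point $(x^*,y^*,q^*)$ of (NDS) with value $\alpha$.

Symmetric duality for smooth $f$ is due to Dantzig, Eisenberg and Cottle [4], and was extended to cones by Bazaraa and Goode [1]. Theorem 1 of [3] asserts strong duality at any local minimum when the convex-concave function $f$ is locally Lipschitz, $S$ is polyhedral or has interior, and, for small $\eta>0$,

$$\partial_yf(x^*,y^*)\cap\operatorname{int}\operatorname{co}\{f_y(x,y):\|(x,y)-(x^*,y^*)\|\le\eta,\ (x,y)\in D\}\ne\emptyset.\tag{Q}$$

Here $D$ is the set where $f$ is differentiable, and $\partial_yf$ is Clarke's subdifferential. The argument in [3] treats a strict minimum by smoothing $f$ and applying the smooth theorem, and then passes to other minima by a perturbation.

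*That statement cannot be proved at its printed strength, because it is false.* Counterexamples are given in the Appendix. Section 2 proves the whole of the strict case, without (Q), and the non-strict case under a uniqueness condition which the Appendix shows to be sharp.

The closest earlier approach is that of Stoer [9] and of Mangasarian and Ponstein [7], who obtain duality for convex-concave functions from minimax theorems, under supplementary conditions such as local strict concavity. The inequality (2) below is also classical. It comes from the elementary proof of the minimax theorem under strict convexity or concavity; see [6] and [5, Chapter VI]. What is added here is its direct, local application to (NPS), together with the counterexamples and the sharpness result.

Weak duality is proved as usual. If $(x,y,p)$ is feasible for (NPS) and $(u,v,q)$ for (NDS), then

$$f(x,y)-p\cdot y\ \ge\ f(x,v)-p\cdot v\ \ge\ f(x,v)\ \ge\ f(x,v)-q\cdot x\ \ge\ f(u,v)-q\cdot u.\tag{1}$$

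The first two inequalities hold for every $v\in S$, and the last two for every $x\in T$.

## 2. Strong duality without smoothing

Two textbook facts are used. One is $S^{**}=S$ [8, Theorem 14.1]. The other is the optimality condition on a cone:

> **(F)** If $g$ is finite and convex on $X$, and $x$ minimizes $g$ on $T$, then some $q\in T^*\cap\partial g(x)$ satisfies $q\cdot x=0$. The same holds with $(Y,S)$ in place of $(X,T)$.

For $X=T$, take $q=0$. For $X=\mathbf R^n$, [8, Theorem 27.4] gives $q\in\partial g(x)$ with $q\cdot(u-x)\ge0$ for all $u\in T$. The choices $u=0$ and $u=2x$ give $q\cdot x=0$, and hence $q\in T^*$.

**LEMMA.** *Let $W$ and $C$ be closed convex sets in Euclidean spaces, and let $L(w,y)$ be continuous on $W\times C$, convex in $w$ and concave in $y$. Let $w^*\in W$, let $y^*$ be the only maximizer of $L(w^*,\cdot)$ on $C$, and put $\alpha=L(w^*,y^*)$. Suppose that $L(w,y)\ge\alpha$ whenever $(w,y)$ is near $(w^*,y^*)$ and $y$ maximizes $L(w,\cdot)$ on $C$. Then $w^*$ minimizes $L(\cdot,y^*)$ on $W$.*

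**PROOF.** Fix $w\in W$. For $0<t<1$ put $w_t=(1-t)w^*+tw$, and let $y_t$ maximize $L(w_t,\cdot)$ on the compact set $\{y\in C:\|y-y^*\|\le1\}$. Since $L(w_t,y_t)\ge L(w_t,y^*)$, every cluster point $\bar y$ of $y_t$ as $t\downarrow0$ satisfies $L(w^*,\bar y)\ge\alpha$. By uniqueness, $y_t\to y^*$.

For small $t$, therefore, $y_t$ is a local maximizer of $L(w_t,\cdot)$ on $C$, and by concavity a global one. Hence

$$\alpha\le L(w_t,y_t)\le(1-t)L(w^*,y_t)+tL(w,y_t)\le(1-t)\alpha+tL(w,y_t).\tag{2}$$

So $L(w,y_t)\ge\alpha$, and in the limit $L(w,y^*)\ge\alpha$. ∎

**THEOREM 1.** *Assume* (H), *and let $(x^*,y^*,p^*)$ be a local minimum of* (NPS), *with value $\alpha$. Suppose that one of the following holds:*

(a) *the minimum is strict;*

(b) *$y^*$ is the only maximizer of $y\mapsto f(x^*,y)-p^*\cdot y$ on $Y$;*

(c) *$y^*$ belongs to $S$ and is the only maximizer of $f(x^*,\cdot)$ on $S$.*

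*Then strong duality holds: some $(x^*,y^*,q^*)$ is feasible for* (NDS) *with value $\alpha$, and both points are global optima.*

**PROOF.** *(a) implies (b).* The maximizers in (b) form a convex set containing $y^*$. Each of them gives a feasible point $(x^*,y,p^*)$ of value $\alpha$. By strictness, the set is $\{y^*\}$.

*(b) implies (c).* Take $L(p,y)=f(x^*,y)-p\cdot y$ on $(-S^*)\times Y$. If $y$ maximizes $L(p,\cdot)$, then $(x^*,y,p)$ is feasible with value $L(p,y)$. So the Lemma applies, and shows that the linear function $s\mapsto s\cdot y^*$ attains its minimum over the cone $S^*$ at $-p^*$. This minimum must be $0$. Thus $y^*\in S^{**}=S$ and $p^*\cdot y^*=0$. For any other $v\in S$,

$$f(x^*,v)\le f(x^*,v)-p^*\cdot v<\alpha=f(x^*,y^*).$$

*(c) implies strong duality.* If $x\in T$ and $y$ maximizes $f(x,\cdot)$ on $S$, then (F), applied to $-f(x,\cdot)$, gives a feasible point $(x,y,p)$ of value $f(x,y)$. For such $(x,y)$ near $(x^*,y^*)$, it follows that

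$$f(x,y)\ \ge\ \alpha=f(x^*,y^*)-p^*\cdot y^*\ \ge\ f(x^*,y^*).\tag{3}$$

Taking $(x,y)=(x^*,y^*)$ gives $\alpha=f(x^*,y^*)$. By (3), the Lemma applies to $f$ on $T\times S$, so $x^*$ minimizes $f(\cdot,y^*)$ on $T$. Now (F) gives $q^*\in T^*\cap\partial_xf(x^*,y^*)$ with $q^*\cdot x^*=0$. Thus $(x^*,y^*,q^*)$ is feasible for (NDS) with value $\alpha$. Global optimality follows from (1). ∎

## 3. Discussion

The argument in [3] relies on mollification, Rademacher's theorem, two approximation lemmas from another paper, a Hessian argument, and the smooth duality theorem. None of these is used above. Under (H) with $Y=\mathbf R^m$, the smooth theorem is instead a corollary. Indeed, if $f$ is $C^2$ and $f_{yy}(x^*,y^*)$ is nonsingular, then $y^*$ is an isolated point of the convex set $\{y:f_y(x^*,y)=p^*\}$, so (b) holds. Converse duality, under the mirror-image hypotheses, follows by applying Theorem 1 to $(y,x)\mapsto-f(x,y)$.

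The proof in [3] takes strictness with respect to the triple $(x,y,p)$. For $Y=\mathbf R^m$ and locally Lipschitz $f$, this is covered by (a). Suppose that feasible points $(x_k,y_k,p_k)$ have values at most $\alpha$, and that $(x_k,y_k)\to(x^*,y^*)$. The $p_k$ are bounded. If $\bar p$ is a cluster point, the segment from $(x^*,y^*,p^*)$ to $(x^*,y^*,\bar p)$ is feasible, with values at most $\alpha$. Strictness in the triple forces $\bar p=p^*$. Hence $p_k\to p^*$, and so $(x_k,y_k,p_k)=(x^*,y^*,p^*)$ for large $k$.

One might also read [3] with Clarke subdifferentials on the whole space and convexity only on $T\times S$. Then even weak duality fails. For $T=S=\mathbf R_+$ and $f=-y^3$, the point $(0,-1,-3)$ of (NPS) has value $-2$, while the point $(0,0,0)$ of (NDS) has value $0$. Equality of the objective values does survive in this reading, under (c). The last step of the proof uses convexity only on $T\times S$, and (F) holds for Clarke subdifferentials of locally Lipschitz functions [2, Section 2.4].

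## Appendix

The two examples below satisfy all the hypotheses of [3, Theorem 1], for either choice of $(X,Y)$. For $(X,Y)=(\mathbf R^n,\mathbf R^m)$ their subdifferentials coincide with Clarke's, so the third reading is refuted as well. By (1), (NDS) has no feasible point with second component $y$ when $f(\cdot,y)$ is unbounded below on $T$.

**EXAMPLE 1.** Take the following instance of the familiar failure of conic linear duality:

$$T=\{x\in\mathbf R^3:x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\},\qquad S=\mathbf R_+,\qquad f(x,y)=x_2+x_1y.$$

Feasibility for (NPS) requires $0\le x_1\le p\le0$, and hence $x_1=x_2=p=0$. So every feasible point has value $0$, and the origin is a global minimum. Since $f_y=x_1$, condition (Q) says that $0\in(-\eta,\eta)$, which is true. But $(1,-k,k^2)\in T$, and $f((1,-k,k^2),y)=y-k\to-\infty$ as $k\to\infty$, for each $y$. Hence (NDS) is infeasible.

This also locates an error in [3], where (Q) is claimed to make the smoothed Hessian in $y$ nonsingular. Here every mollification of $f$ is affine in $y$, so that Hessian vanishes.

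**EXAMPLE 2.** Making both cones polyhedral does not help. Using the constraint from Duffin's duality-gap example, take

$$T=\mathbf R^2\times\mathbf R_+,\qquad S=\mathbf R_+,\qquad f=x_2+y\,g(x),\qquad g(x)=\sqrt{x_1^2+x_2^2}-x_1+x_3.$$

Feasibility requires $0\le g(x)\le p\le0$, so $x_2=0$ and the value is $0$. At the global minimum $x^*=(1,0,0)$, $y^*=p^*=0$, condition (Q) holds because $f_y((1,0,x_3),0)=x_3$. For $y\ge0$, however, $f((k^2,-k,0),y)\le y/2-k$. Again (NDS) is infeasible.

Finally, (c) is the weakest condition on $f(x^*,\cdot)$ that guarantees strong duality, even if (Q) is also assumed.

**PROPOSITION.** *Let $f$ be locally Lipschitz and satisfy* (H). *Let $(x^*,y^*,p^*)$ be a local minimum of* (NPS) *at which* (c) *fails. Then there are a polyhedral cone $\tilde T\subset\mathbf R^m$ and a locally Lipschitz $\tilde f$, with $\tilde f(0,\cdot)=f(x^*,\cdot)$, such that for the data $(\tilde f,\tilde T,S)$ hypothesis* (H) *holds, $(0,y^*,p^*)$ is a local minimum satisfying* (Q), *and strong duality fails there.*

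**PROOF.** Write $h=f(x^*,\cdot)$, and let $\alpha$ be the value at the given minimum. If $y^*$ is a maximizer of $h$ on $S$, let $y'$ be a different maximizer. Otherwise let $y'=y^*$. Put

$$d=y'-y^*,\qquad\tilde T=\{sd:s\ge0\},\qquad\tilde f(x,y)=h(y)+x\cdot(y-y').$$

Then (H) holds, and $(0,y^*,p^*)$ is feasible with value $\alpha$.

To check (Q), choose points $y_k\to y^*$ at which $h$ is differentiable, with $\nabla h(y_k)\to c$. Then $c\in\partial_y\tilde f(0,y^*)$. As $\tilde f_y(x,y_k)=\nabla h(y_k)+x$, the set of gradients in (Q) contains the ball of radius $\eta/2$ about $\nabla h(y_k)$ for all large $k$. So it contains $c$ in its interior.

If $d=0$, the new primal problem is the old one with $x$ fixed at $x^*$, so $(0,y^*,p^*)$ is a local minimum. By (1), strong duality would give $y^*\in S$ and $h(y^*)=\alpha\ge h(v)$ for all $v\in S$. But in this case $y^*$ is not a maximizer of $h$ on $S$.

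If $d\ne0$, then $h(y')=h(y^*)=\alpha$ by (3), whose derivation did not use uniqueness. By (1), each feasible point $(x,y,p)$ of the new primal problem has value at least $\tilde f(x,y')=\alpha$. So $(0,y^*,p^*)$ is a global minimum. But $\tilde f(sd,y^*)=\alpha-s\|d\|^2$ is unbounded below for $s\ge0$, so no feasible point of the dual has second component $y^*$. ∎
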